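# Exact Angle Conditions for Robust, Weight-Independent Planar Consensus under Misaligned Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar single-integrator agents on a fixed connected undirected graph, whose consensus inputs are rotated by constant angles. Consensus is known to hold when every angle is smaller than $\pi/2$ in magnitude. For every such graph, we determine exactly which angles give consensus for all positive edge weights and keep this property under small changes of the angles. At most two agents can be misaligned by $\pi/2$ or more, and two such agents must be nonadjacent and rotated in opposite senses. The rest of the condition is a finite list of explicit trigonometric inequalities. We also obtain a closed-form test for this property to hold on all connected graphs, and show that deciding it for a given graph is coNP-hard.

## I. Introduction

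Consensus algorithms steer a group of agents to a common point using relative measurements [1]. If the sensing or actuation frame of agent $k$ is biased, its input is rotated by an angle $\theta_k$, and convergence may be lost. It is therefore natural to ask which angles a given network can tolerate.

A rotation common to all agents was analyzed by Ren [2]. Ahn, Trinh and Lee [3] allowed different angles; see also [4]. Their main theorem gives consensus on a connected undirected graph when $\cos\theta_k>0$ for all $k$. For cosines of mixed signs, they observed both convergence and divergence. They solved the case of two agents and a symmetric case of three, and left general graphs open. Li, Li and Rajan [5] later obtained the same range $(-\pi/2,\pi/2)$ for heterogeneous rotations, again as a sufficient but not necessary condition. The drift and distortion that mismatched compasses cause in formations are studied in [6]–[8]. Matrix phase methods [9], [10] give sufficient conditions for much more general networks, but the small phase test applied to the rotations and a symmetric Laplacian returns the same range.

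Two other works have a related flavor. In cyclic pursuit with real gains, one suitably bounded negative gain can be tolerated [11]. For passive second-order networks with some undamped nodes, stability for all parameter values has an exact graph characterization and is computationally hard [12]. Neither treats rotations beyond a right angle.

The contributions of this paper are as follows. First, for every fixed connected undirected graph, we give a necessary and sufficient condition for planar consensus to hold for all positive weights and all nearby angles (Theorem 1). It contains the main theorem of [3] and covers every sign pattern of the cosines. Second, we show that only spanning trees matter, and we find the exact condition for all connected graphs at once (Corollaries 1 and 2). Third, we show that the condition for a given graph is coNP-hard to decide (Theorem 2). To our knowledge, no exact condition of this kind was previously available for general graphs. The proofs borrow three classical devices: the impedance recursion of circuit theory, the pooling of adjacent blocks from isotonic regression [13], and cycle cancellation from network flows.

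Section II formulates the problem and the conditions, and Section III contains the analysis. Examples, discussions and conclusions follow in Sections IV–VI.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ agents, neighbor sets $\mathcal N_k$, and constant edge weights $w_{kj}=w_{jk}>0$. The positions $p_k\in\mathbb R^2$ obey

$$\dot p_k=-D(\theta_k)\sum_{j\in\mathcal N_k}w_{kj}(p_k-p_j),\tag{1}$$

where $D(\theta_k)$ is the rotation by $\theta_k$. Unit weights give the model of [3]. Identifying $p_k$ with $z_k\in\mathbb C$, we write (1) as

$$M\dot z=-Lz,\qquad M=\operatorname{diag}(m_k),\qquad m_k=e^{-\mathrm i\theta_k},$$

where $L$ is the weighted Laplacian. *Consensus* means that, from every initial condition, all agents converge to a common point. Equivalently, zero is a simple eigenvalue of $M^{-1}L$ and all other eigenvalues have positive real parts.

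**Definition 1.** The vector $\theta$ is *admissible* for $\mathcal G$ if it has a neighborhood in which every angle vector gives consensus for all positive weights.

For $\nu\in\mathbb C$, put $c(\nu)=\operatorname{Re}\nu$ and $s(\nu)=-\operatorname{Im}\nu$. If $c(\nu)\ne0$, put $t(\nu)=s(\nu)/c(\nu)$ and $\rho(\nu)=|\nu|^2/c(\nu)$. Then

$$\rho=c\,(1+t^2),\qquad \nu\,(1+\mathrm it)=\rho.\tag{2}$$

For $S\subseteq\mathcal V$, let $m_S=\sum_{k\in S}m_k$ and abbreviate $c_S=c(m_S)$, and likewise $s_S,t_S,\rho_S$. For a single agent these are $\cos\theta_k$, $\sin\theta_k$, $\tan\theta_k$ and $\sec\theta_k$. As in [3], let $\mathcal V_+=\{k:c_k>0\}$ and $\mathcal V_-=\{k:c_k\le0\}$.

**Definition 2.** A *group* is a set $S$ that induces a connected subgraph and has $c_S>0$. A *chain* of $a\in\mathcal V_-$ is a possibly empty sequence of disjoint groups $S_1,\dots,S_r\subseteq\mathcal V\setminus\{a\}$ such that

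- each $S_l$ is adjacent to $a$ or to an earlier group;
- $t_{S_1}\le\dots\le t_{S_r}$ if $s_a\ge0$, and $t_{S_1}\ge\dots\ge t_{S_r}$ if $s_a<0$.

The *load* of $a$ is

$$K_a=\max_{\text{chains}}\sum_{l}\rho_{S_l},\qquad 
\rho_S=\frac{\big(\sum_{k\in S}\cos\theta_k\big)^2+\big(\sum_{k\in S}\sin\theta_k\big)^2}{\sum_{k\in S}\cos\theta_k}.$$

The load depends on $\theta_a$ only through the sign of its sine. We will prove that admissibility is equivalent to the following two conditions.

**(C1)** Any two distinct agents $a,b\in\mathcal V_-$ are nonadjacent and satisfy $\sin\theta_a\sin\theta_b<0$. In particular, $|\mathcal V_-|\le2$.

**(C2)** $K_a|\cos\theta_a|<1$ for every $a\in\mathcal V_-$.

Restricting (C2) to chains of length one gives a weaker condition.

**(C2′)** $\rho_S|c_a|<1$ for every $a\in\mathcal V_-$ and every group $S\not\ni a$ adjacent to $a$.

The *reflection* $\theta\mapsto-\theta$ conjugates the spectrum. It preserves admissibility and all three conditions.

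## III. Convergence and Stability Analysis

We begin with two lemmas that restrict where the agents of $\mathcal V_-$ can be placed.

**Lemma 1.** *An admissible $\theta$ satisfies (C1) and (C2′).*

*Proof.* Consider a network obtained from $\mathcal G$ by choosing nonnegative weights and possibly contracting one connected set $S$, with $m_S\neq0$, to a node with coefficient $m_S$. We claim that it has no eigenvalue with negative real part. For zero weights this follows by continuity. For the contraction, add $h$ to the weights on a spanning tree of $S$, and use the differences along its edges as coordinates. As $h\to\infty$, the polynomial $h^{1-|S|}\det(L-\lambda M)$ converges to the corresponding determinant of the contracted network. The limit is a nonzero polynomial, so each of its roots is a limit of roots. This proves the claim.

Apply the claim to two nodes: an arbitrary agent $a$, and an adjacent connected set $S\not\ni a$ with $m_S\ne0$. The trace gives

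$$c_a+\operatorname{Re}(1/m_S)\ge0.$$

The admissible set is open. For $S=\{j\}$ the inequality is therefore strict, since $\cos\theta_a+\cos\theta_j$ has no local minimum of value zero. Hence $c_a>-1$. So $c_a$ can be decreased slightly, and the inequality is strict for every $S$. This proves (C2′) and the nonadjacency in (C1).

Suppose that two agents of $\mathcal V_-$ have sines with nonnegative product. After a small perturbation, all angles are distinct, none is a multiple of $\pi/2$, and two agents of $\mathcal V_-$ have sines of the same sign. Choose such a pair $a,a'$ at minimum distance. By reflection and relabeling, assume $\pi/2<\theta_{a'}<\theta_a<\pi$.

Let $S$ be the interior of a shortest path from $a$ to $a'$. It is nonempty, and by minimality it contains at most one agent of $\mathcal V_-$. If it contains one, that agent and its successor on the path both lie in $S$ and have a positive cosine sum. The first agent of $S$ is neither of these two, and its cosine exceeds $|c_a|$. Thus $c_S>|c_a|$, and (C2′) gives

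$$1+t_S^2=\rho_S/c_S<1/c_a^2=1+t_a^2.$$

Hence $m_S=|m_S|e^{-\mathrm i\gamma}$ with $|\gamma|<\pi-\theta_a$.

For $\theta_{a'}-\pi/2<\varepsilon<\theta_a-\pi/2$, let $(\nu_1,\nu_2,\nu_3)=e^{\mathrm i\varepsilon}(m_a,m_S,m_{a'})$ and $x_l=t(\nu_l)$. Since

$$-\pi/2<\theta_a-\pi-\varepsilon<\gamma-\varepsilon<\theta_{a'}-\varepsilon<\pi/2,$$

we have $x_1<x_2<x_3$ and $\rho(\nu_1)<0<\rho(\nu_3)$. Across this interval of $\varepsilon$, the sum $\sum_l\rho(\nu_l)$ goes from $+\infty$ to $-\infty$. Choose $\varepsilon$ at which it vanishes, and give the path $a,S,a'$ the positive weights

$$-\rho(\nu_1)/(x_2-x_1),\qquad \rho(\nu_3)/(x_3-x_2).$$

Then $(Lx)_l=\rho(\nu_l)$. By (2), the vector $z_l=1+\mathrm ix_l$ satisfies $Lz=\mathrm ie^{\mathrm i\varepsilon}Mz$. This eigenvalue has negative real part, which contradicts the claim. ∎

**Lemma 2.** *Under (C1) and (C2′),*

$$c_j>\sum_{a\in\mathcal N_j\cap\mathcal V_-}|c_a|\qquad\text{for all }j\in\mathcal V_+.\tag{3}$$

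*Consequently $s_a\ne0$ for $a\in\mathcal V_-$, and every connected set other than a single agent of $\mathcal V_-$ is a group.*

*Proof.* Applying (C2′) to $\{j\}$ gives $c_j>|c_a|$ for each neighbor $a\in\mathcal V_-$. It remains to treat two such neighbors $a,b$. The sets $\{j,b\}$ and $\{j,a\}$ are groups, so

$$c_j-|c_b|>|c_a|\,|m_j+m_b|^2,\qquad c_j-|c_a|>|c_b|\,|m_j+m_a|^2.$$

If $|m_j+m_a|\ge1$ or $|m_j+m_b|\ge1$, then (3) follows. Suppose that both are smaller than one. Write $\theta_a=\pi-\alpha$, $\theta_b=\beta-\pi$ and $\theta_j=\gamma$, with $\alpha,\beta\in(|\gamma|,\pi/2]$. By reflection, assume $\gamma\ge0$. With $\delta=(\alpha+\gamma)/2$, the two moduli are $2\sin\delta$ and $2\sin((\beta-\gamma)/2)$. Hence $\delta<\pi/6$ and $\beta<\gamma+\pi/3$. But the second inequality gives

$$\cos\beta<\frac{\cos\gamma-\cos\alpha}{4\sin^2\delta}=\frac{\cos\gamma-\sin\gamma\cot\delta}{2}\le\cos(\gamma+\pi/3),$$

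a contradiction. This proves (3), and (3) implies $|c_a|<1$. In a connected set with at least two agents, each member of $\mathcal V_-$ has a neighbor in the set that belongs to $\mathcal V_+$. Summing (3) shows that the set is a group. ∎

We next study trees. In Lemmas 3–5 we assume (C1) and (C2′). We denote by $a$ the agent of $\mathcal V_-$ with $s_a>0$, and by $b$ the one with $s_b<0$. Statements about an absent agent are void.

Let $T$ be a subtree of $\mathcal G$ rooted at $a$, and let $\operatorname{ch}(k)$ be the set of children of $k$. Give the edge from $k\ne a$ to its parent a weight $w_k\in[0,\infty]$. Starting from the leaves, define

$$\nu_k=m_k+\sum_{j\in\operatorname{ch}(k)}\mu_j,\qquad \mu_k=\frac{w_k\nu_k}{w_k-\mathrm i\nu_k},\qquad \kappa(T,w)=\sum_{j\in\operatorname{ch}(a)}\rho(\nu_j),\tag{4}$$

with $\mu_k=\nu_k$ when $w_k=\infty$. If $w_k>0$ and $c(\nu_k)\ne0$, then $1/\mu_k=1/\nu_k-\mathrm i/w_k$, so

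$$\rho(\mu_k)=\rho(\nu_k),\qquad t(\mu_k)=t(\nu_k)-\rho(\nu_k)/w_k.\tag{5}$$

Given $z_a$, set $z_k=z_p\,w_k/(w_k-\mathrm i\nu_k)$, where $p$ is the parent of $k$. For finite weights we have $w_k(z_k-z_p)=\mathrm i\nu_kz_k=\mathrm i\mu_kz_p$. Hence, on $T$,

$$(Lz)_k=\mathrm im_kz_k\quad(k\ne a),\qquad \sum_{k\in T}m_kz_k=\Big(m_a+\sum_{j\in\operatorname{ch}(a)}\mu_j\Big)z_a.\tag{6}$$

The same holds with infinite weights once those edges are contracted.

**Lemma 3.** *No denominator in (4) vanishes. Moreover, $c(\nu_k)>0$ for $k\ne a,b$, and $c(\nu_j)>|c_a|$ for $j\in\operatorname{ch}(a)$. If $c(\nu_b)\le0$, then $s(\nu_b)<0$.*

*Proof.* We use induction from the leaves. If $c(\nu_k)>0$, then $\mu_k$ is defined and $c(\mu_k)\ge0$.

Suppose $c(\nu_b)\le0$. Each child $j$ of $b$ then has $c(\mu_j)\le|c_b|<c_j\le c(\nu_j)$. By (2) and (5), either $\mu_j=0$, or both $|t(\mu_j)|>|t(\nu_j)|$ and $t(\mu_j)\le t(\nu_j)$. In either case $s(\mu_j)\le0$, so $s(\nu_b)\le s_b<0$. It follows that $\operatorname{Re}(w_b-\mathrm i\nu_b)>w_b$ for finite $w_b$. Since $c(\mu_b)=c(\nu_b)\,w_b^2/|w_b-\mathrm i\nu_b|^2$, we get $c(\mu_b)\ge c(\nu_b)\ge c_b$.

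Thus $c(\mu_b)\ge c_b$ in all cases. For $k\ne a,b$, we obtain $c(\nu_k)\ge c_k+c_b$ if $b$ is a child of $k$, and $c(\nu_k)\ge c_k$ otherwise. Inequality (3) completes the induction. ∎

**Lemma 4.** $\max_{T,w}\kappa(T,w)=K_a$.

*Proof.* Given a chain, span each group by a tree with infinite weights. Attach it by one edge to $a$ or to an earlier group. Working backward through the chain, use (5) to weight each edge between groups so that $t(\mu_k)$ equals the value $t_S$ of the earlier group. The function $\rho$ is additive on numbers with positive real part and equal $t$. Hence $\kappa=\sum_l\rho_{S_l}$, and the value $K_a$ is attained.

We now prove $\kappa(T,w)\le K_a$. Branches attached with zero weight may be removed. For real $x$, define

$$\phi_\nu(x)=\operatorname{Re}[\nu(1+\mathrm ix)^2]=c(\nu)(1-x^2)+2s(\nu)x,$$

and write $\phi_k,\phi_S$ when $\nu=m_k,m_S$. This expression is additive in $\nu$. For $c(\nu)\ne0$,

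$$\phi_\nu(x)=\rho-c\,(x-t)^2=\rho\,q(x,t),\qquad q(x,t)=\frac{1+2xt-x^2}{1+t^2},\qquad \frac{\partial q}{\partial t}=\frac{2(x-t)(1+xt)}{(1+t^2)^2}.\tag{7}$$

*Step 1: one edge.* Suppose that $c(\nu_k)>0$, and that $\phi_{\mu_k}(x)>0$ or $t(\mu_k)\ge0$. We claim

$$\phi_{\mu_k}(x)\le\phi_{\nu_k}(y),\qquad y=\max\{x,t(\nu_k)\}.\tag{8}$$

If $t(\nu_k)\ge x$, the right side is $\rho(\nu_k)=\rho(\mu_k)$, and (8) follows from (7). Otherwise $t(\mu_k)\le t(\nu_k)<x$, and either hypothesis gives $1+x\,t(\mu_k)>0$. Then $q(x,\cdot)$ increases on $[t(\mu_k),x]$, which proves (8).

*Step 2: labelings.* A *labeling at* $k\ne a$ is a subtree of $T$ with top vertex $k$, together with real labels $x_j$ that do not decrease from parent to child. If $b\neq k$ is a leaf of this subtree, it must have the same label as its parent.

The *plain value* of a labeling is $\sum_j\phi_j(x_j)$. Its *value* is the same sum, except that $b$ contributes $\psi(x_b)$ when it has no child in the subtree. Here

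$$\psi(x)=\begin{cases}x^2/|c_b|,&x\in J:=(-\cot\theta_b,0),\\ \phi_b(x),&x\notin J,\end{cases}$$

and $J$ is empty if $c_b=0$. If $c_b<0$ and $x<0$, maximizing a concave quadratic gives

$$\psi(x)=\max_{0\le u\le1}\operatorname{Re}[m_b(u+\mathrm ix)^2].\tag{9}$$

In particular, $\psi\ge\phi_b$. We prove two statements for all real $x$, by induction from the leaves.

**(A)** $\phi_{\nu_k}(x)$ is at most the value of some labeling at $k$ with $x_k=x$. For $k=b$, it is at most the plain value of that labeling.

**(B)** Suppose that $\phi_{\mu_k}(x)>0$, or that $k\ne b$ and $t(\mu_k)\ge0$. Then $\phi_{\mu_k}(x)$ is at most the value of some labeling at $k$ with $x_k\ge x$, where $x_k=x$ if the subtree is $\{b\}$.

For (A), write $\phi_{\nu_k}(x)=\phi_k(x)+\sum_{j\in\operatorname{ch}(k)}\phi_{\mu_j}(x)$. Keep every child to which (B) applies. Discard the others, whose terms are nonpositive. For $k\ne b$, statement (B) follows from (8) and (A).

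It remains to prove (B) for $b$. Write $\nu=\nu_b$ and $\mu=\mu_b$, and assume $\phi_\mu(x)>0$.

*Case $c(\nu)>0$.* Use (8) and apply (A) at $y$. If $t(\nu)\ge0$, then $s_b<0$ forces $t(\mu_j)>0$ for some child $j$. This child is kept, so the subtree is not $\{b\}$. If $t(\nu)<0$ and the subtree is $\{b\}$, then $y=x$ or $x<y<0$. Since $\phi_b$ decreases on $(-\infty,0]$, we may replace the label $y$ by $x$.

*Case $c(\nu)=0$.* By Lemma 3, $\mu/\nu\in(0,1]$. Thus $\phi_\mu(x)\le\phi_\nu(x)$, and (A) applies.

*Case $c(\nu)<0$.* By Lemma 3 and (5), $0<t(\nu)\le t(\mu)$. In view of (A), we may assume $\phi_\mu(x)>\phi_\nu(x)$. The function $\rho(\nu)q(x,\cdot)$ tends to zero at infinity, so it has a positive interior maximum on $[t(\nu),\infty)$. The critical point $t=x$ gives a negative value, so the maximum is at $t=-1/x$. Therefore $x<0$, the number $u=-x\,t(\nu)$ lies in $(0,1)$, and

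$$\phi_\mu(x)\le-\rho(\nu)x^2=u^2\phi_\nu(x/u).$$

Apply (A) at $x/u$ and multiply all labels by $u$. This gives a labeling with $x_b=x$ such that

$$\phi_\mu(x)\le P(u),\qquad P(v)=\sum_j\operatorname{Re}[m_j(v+\mathrm ix_j)^2].$$

If the subtree is $\{b\}$, then $P(u)\le\psi(x)$ by (9). Otherwise the subtree is a group, so $P$ is convex and $P(u)\le\max\{P(0),P(1)\}$. Here $P(1)$ is the value of the labeling. Also $P(0)\le|c_b|x^2\le\psi(x)$, which is the value of $\{b\}$ with label $x$. This proves (B).

*Step 3: pooling.* For each $j\in\operatorname{ch}(a)$, statement (A) at $x=t(\nu_j)$ bounds $\rho(\nu_j)$ by the value of a labeling. We modify these labelings without decreasing their values. A *block* is a maximal set of equally labeled vertices that is connected in the subtree.

Suppose first that $b$ is a leaf with $x_b\in J$. Its block is $S\cup\{b\}$, where $S$ is a group adjacent to $b$. By (C2′), $c_S\le\rho_S<1/|c_b|$. The contribution $\phi_S(x)+x^2/|c_b|$ of the block is therefore convex in its common label $x$. Move this label to the better endpoint of the interval allowed by the closure of $J$ and by the adjacent labels. If it reaches $0$, delete $b$. If it reaches $-\cot\theta_b$, then $x^2/|c_b|=\phi_b(x)$. Otherwise the block has grown, and we repeat.

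If instead $b$ has a child, the convexity of $\phi_b$ lets us move $x_b$ to the label of its parent or to the smallest label of its children.

Now the value is the plain value, and $\{b\}$ is not a block. So every block $S$ is a group. Move the label of each block toward $t_S$, merging adjacent blocks when their labels meet. By (7), the value does not decrease. After finitely many moves, each block has label $t_S$ and contributes $\rho_S$.

List the blocks of all the labelings in nondecreasing order of $t_S$. Each block is adjacent to $a$ or to its parent block, which comes earlier. The list is thus a chain, and $\kappa(T,w)\le K_a$. ∎

The next lemma passes from trees to arbitrary graphs, by showing that a worst choice of weights is supported on a tree.

**Lemma 5.** *Under (C1) and (C2), the matrix $M^{-1}L$ has no nonzero imaginary eigenvalue for any positive weights.*

*Proof.* By reflection and scaling of the weights, it suffices to exclude the eigenvalue $\mathrm i$.

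A *reduced network* is a partition of $\mathcal V$ into connected *cells*, with a finite nonnegative weight on each pair of adjacent cells. A pair with positive weight is a *link*. We again write $L$ for the Laplacian and $M=\operatorname{diag}(m_S)$. Let $R$ be the cell containing $a$.

*Step 1: a dissipation inequality.* Let $y\ne0$ satisfy $y_R=0$. If $\{b\}$ is a cell, suppose also that $(Ly)_b=\mathrm im_by_b$. We claim

$$\sum_Sc_S|y_S|^2>0.\tag{10}$$

Every cell other than $R$ and $\{b\}$ is a group. So we need only consider the case in which $\{b\}$ is a cell and $y_b\neq0$. Then

$$\sum_Sw_{bS}\big(|y_b|^2-\operatorname{Re}(\bar y_by_S)\big)=s_b|y_b|^2<0.$$

Hence some cell $S\ne R$ adjacent to $b$ has $|y_S|>|y_b|$. By (3), $c_S>|c_b|$, and (10) follows.

If $a$ is absent, the proof is finished, because $Ly=\mathrm iMy$ implies $\sum_kc_k|y_k|^2=0$. Otherwise, let $A$ be $L-\mathrm iM$ with the row and column of $R$ deleted. Since $\operatorname{Im}(y^*Ay)=-\sum_Sc_S|y_S|^2$, inequality (10) shows that $A$ is invertible. Taking $y=A^{-1}f$ also gives

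$$\operatorname{Im}(f^TA^{-1}f)>0\tag{11}$$

for every real $f\ne0$, provided that $f_b=0$ when $\{b\}$ is a cell.

*Step 2: an extremal network.* Choose a real $\xi$ with $\phi_a(\xi)<-K_a$. If $c_a<0$, then $\xi=t_a$ works by (C2). If $c_a=0$, then $\phi_a(\xi)=2\xi$, and such a $\xi$ also exists. Put $\zeta=1+\mathrm i\xi$. Every reduced network has a unique vector $z$ with

$$z_R=\zeta,\qquad (Lz)_S=\mathrm im_Sz_S\quad(S\ne R).\tag{12}$$

Define

$$\Psi=\operatorname{Re}\Big[\zeta\sum_Sm_Sz_S\Big]=-\operatorname{Im}\big[z^T(L-\mathrm iM)z\big].$$

The two expressions agree because the entries of $Lz$ sum to zero. An eigenvector for the eigenvalue $\mathrm i$ would have $z_a\ne0$, since $A$ is invertible. After scaling it would satisfy (12) with $\Psi=0$. It therefore suffices to prove $\Psi<0$ for all reduced networks.

We first show that the supremum of $\Psi$ is attained. Take a maximizing sequence with a fixed partition, along which each weight converges in $[0,\infty]$ and $z/\|z\|$ converges to some $y\ne0$. By (12), $\|Lz\|=O(\|z\|)$, so $z^*Lz=O(\|z\|^2)$. Thus $y$ has equal values at the ends of every link whose weight tends to infinity.

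Merge the cells along these links, and add the limiting weights of parallel links. Summing (12) over a merged cell cancels the unbounded terms. Hence $y$ satisfies the second part of (12) in the new network, and invertibility gives $y_R\neq0$. Consequently $z$ converges to the solution of (12) for the new network, which attains the supremum.

*Step 3: removing cycles.* Fix a maximizing network. Replace $L$ by $L+hL'$, where $L'$ is a Laplacian with arbitrary real weights on the links. This is allowed for small $h$ of either sign. Let $f$ be $L'z$ without its $R$ entry. The remaining entries of $z$ change by $-hA^{-1}f+O(h^2)$, and substitution gives

$$\Psi(h)=\Psi(0)-h\operatorname{Im}(z^TL'z)+h^2\operatorname{Im}(f^TA^{-1}f)+O(h^3).$$

Maximality implies

$$\operatorname{Im}(z^TL'z)=0,\qquad \operatorname{Im}(f^TA^{-1}f)\le0.\tag{13}$$

By the first relation, the difference $z_S-z_{S'}$ across each link is real or purely imaginary. Call the link *horizontal* if this difference is real and nonzero. By varying a horizontal link we can obtain $L'z=e_S-e_{S'}$, where $e_S$ is a coordinate vector. By (11) and (13), the link must therefore end at the cell $\{b\}$. Two horizontal links, from $\{b\}$ to $S$ and to $S'$, could be varied together to give $L'z=e_S-e_{S'}$, which is again impossible. So there is at most one horizontal link. It lies on no cycle, because the differences around a cycle sum to zero.

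Now consider a cycle of links, with successive differences $\mathrm id_1,\dots,\mathrm id_r$, where the $d_l$ are real. If some $d_l=0$, delete that link. Otherwise add $h/d_l$ to the $l$th weight, and increase $h$ from zero until a weight vanishes. This must happen because some $d_l$ is negative. Neither operation changes $Lz$, so neither changes $z$ or $\Psi$. Repeating, we obtain a maximizer whose links form a forest.

By uniqueness in (12), $z$ vanishes outside the component of $R$. Expand the cells of that component into trees with infinite weights. This produces a weighted subtree $T$ of $\mathcal G$. By (5)–(7) and Lemmas 3 and 4,

$$\Psi=\phi_a(\xi)+\sum_{j\in\operatorname{ch}(a)}\phi_{\mu_j}(\xi)\le\phi_a(\xi)+\kappa(T,w)\le\phi_a(\xi)+K_a<0.\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Let $\mathcal G$ be a connected undirected graph with $n\geq 2$. For the planar system (1), an angle vector $\theta$ is admissible for $\mathcal G$ if and only if (C1) and (C2) hold.*

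*Proof. Sufficiency.* We first prove consensus at $\theta$ for all positive weights, by induction on $n$. By the matrix-tree theorem, the product of the eigenvalues of $M^{-1}L$, with one zero omitted, is

$$\tau(w)\,m_{\mathcal V}\Big/\prod_km_k,\tag{14}$$

where $\tau(w)>0$ is the weighted count of spanning trees. This product is nonzero by Lemma 2. By Lemma 5, none of these $n-1$ eigenvalues can then meet the imaginary axis as the weights vary. So it suffices to find one choice of positive weights that gives consensus.

Choose $k$ such that $S=\mathcal V\setminus\{k\}$ is connected. Give unit weights to the edges within $S$, and weight $\varepsilon$ to the $d$ edges at $k$. The network on $S$ is a single agent or inherits (C1) and (C2). As $\varepsilon\to0$, therefore, $n-2$ eigenvalues tend to points with positive real parts. Comparing (14) for the two networks shows that the remaining nonzero eigenvalue is

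$$\varepsilon d\,(1/m_k+1/m_S)+o(\varepsilon).$$

For $n=2$, the sum in parentheses has real part $c_{\mathcal V}>0$. For $n\ge3$, its real part is $c_k+1/\rho_S$. This is clearly positive if $k\in\mathcal V_+$, and it is positive by (C2′) otherwise. The induction is complete.

Next we show that (C1) and (C2) persist under small changes of $\theta$. The set $\mathcal V_-$ can only shrink, and the sines of its members keep their signs. So (C1) persists. By Lemma 2, the only possible new groups are single agents of the original $\mathcal V_-$. These agents are nonadjacent, so (C2′) persists too. Lemma 4, reflected if necessary, thus applies to each agent $a$ that remains in $\mathcal V_-$.

By Lemma 3, $\kappa(T,w)$ is jointly continuous in the angles and weights at $(\theta,w)$, for every $w$ with entries in $[0,\infty]$. This weight set is compact, and there are finitely many trees. Hence $K_a$ changes continuously, and (C2) persists.

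*Necessity.* Let $\theta$ be admissible. Lemma 1 gives (C1) and (C2′). Suppose that $K_a|c_a|\ge1$ for some $a\in\mathcal V_-$. By reflection, assume $\pi/2<\theta_a<\pi$. A slight increase of $\theta_a$ preserves admissibility and leaves $K_a$ unchanged, so we may assume $K_a|c_a|>1$. By Lemma 4 and continuity, some tree with finite weights has $\kappa(T,w)>1/|c_a|$.

Run the recursion (4) with coefficients $e^{\mathrm i\varepsilon}m_k$ and weights $\sigma w_k$, where $0\le\sigma\le1$. Put

$$F(\varepsilon,\sigma)=\sec(\theta_a-\varepsilon)+\sum_{j\in\operatorname{ch}(a)}\rho(\nu_j).$$

By Lemma 3 and compactness, we can choose a small $\varepsilon_0\in(0,\theta_a-\pi/2)$ with the following properties. At $\varepsilon=\varepsilon_0$, the recursion is defined for all $\sigma$, every $j\in\operatorname{ch}(a)$ has $c(\nu_j)>|\cos(\theta_a-\varepsilon_0)|$, and $F(\varepsilon_0,1)>0$.

First decrease $\sigma$ from $1$ to $0$, keeping $\varepsilon=\varepsilon_0$. Then increase $\varepsilon$ toward $\theta_a-\pi/2$, keeping $\sigma=0$. On the second segment, $\nu_j=e^{\mathrm i\varepsilon}m_j$, and $|\theta_j|<\pi-\theta_a$ by (3). The terms $\rho(\nu_j)$ stay positive and bounded there, so $F\to-\infty$. Hence $F$ vanishes somewhere on the path. At such a point,

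$$t(\nu_j)>\tan(\theta_a-\varepsilon)\qquad\text{for all }j\in\operatorname{ch}(a).$$

On the first segment this follows from $1+t(\nu_j)^2=\rho(\nu_j)/c(\nu_j)<\sec^2(\theta_a-\varepsilon)$. On the second it follows from $\theta_j>\theta_a-\pi$.

The weights of the edges at $a$ do not affect the $\nu_j$. By (5), we can reset them so that $t(\mu_j)=\tan(\theta_a-\varepsilon)$. Then $F=0$ and (2) give $e^{\mathrm i\varepsilon}m_a+\sum_j\mu_j=0$. Since the entries of $Lz$ sum to zero, (6) now yields $Lz=\mathrm ie^{\mathrm i\varepsilon}Mz$ at every vertex of $T$, including $a$. This eigenvalue has real part $-\sin\varepsilon<0$. An eigenvalue with negative real part persists when all remaining edges of $\mathcal G$ receive small positive weights. This contradicts admissibility. ∎

**Remark 1.** If $\mathcal V_-$ is empty, both conditions are vacuous, and we recover the main theorem of [3]. The formula of [3] for the consensus point also extends to every admissible $\theta$. Indeed, $\sum_km_kz_k$ is conserved, so the limit is $\sum_km_kz_k(0)/m_{\mathcal V}$.

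**Corollary 1.** *An angle vector is admissible for $\mathcal G$ if and only if it is admissible for every spanning tree of $\mathcal G$.*

*Proof.* The edges and chains of a spanning tree are edges and chains of $\mathcal G$. Conversely, each edge and each chain of $\mathcal G$ occurs in some spanning tree. Apply Theorem 1. ∎

**Corollary 2.** *An angle vector is admissible for every connected graph on $\mathcal V$ if and only if either $\mathcal V_-=\emptyset$, or $\mathcal V_-=\{a\}$ and*

$$|\cos\theta_a|\sum_{k\ne a}\sec\theta_k<1.\tag{15}$$

*When $\mathcal V_-=\{a\}$, condition (15) is also exact for a given graph if $a$ is adjacent to all other agents, or if all other angles are equal.*

*Proof.* On the complete graph, (C1) forces $|\mathcal V_-|\le1$. Let $\mathcal V_-=\{a\}$. By the Cauchy–Schwarz inequality, $\rho$ is subadditive on numbers with positive real part. Hence $K_a\le\sum_{k\ne a}\sec\theta_k$ on every graph. In the two stated cases, the singletons of $\mathcal V\setminus\{a\}$ can be ordered into a chain, so equality holds. The first case includes the complete graph. ∎

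For a general graph, the maximization over chains is computationally hard.

**Theorem 2.** *Given $\mathcal G$ and rational values of all $\cos\theta_k$ and $\sin\theta_k$, deciding admissibility is coNP-hard, even when $|\mathcal V_-|=1$.*

*Proof.* We use Exact Cover by 3-Sets, which is NP-complete [14]. An instance has $3\ell$ elements and $N$ triples covering them. It asks whether some of the triples partition the elements.

Create an agent with angle $0$ for each element, and an agent with $(\cos\theta,\sin\theta)=(4/5,3/5)$ for each triple. Join each triple to its elements and to one further agent $a$, with $\pi/2<\theta_a<\pi$.

Consider groups that avoid $a$. Those containing a triple have $t_S>0$. The others are single elements, which have $t_S=0$ and are not adjacent to $a$, so they cannot occur in a chain. Every group of a chain can therefore be split into stars, each consisting of a triple and some of its elements. By subadditivity, splitting does not decrease the sum of $\rho$. Conversely, any disjoint stars form a chain when sorted by $t_S$.

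A star with $k=0,1,2,3$ elements has $\rho=\frac54,\,2,\,\frac{41}{14},\,\frac{74}{19}$, respectively. These values are at most $\frac54+\frac{67}{76}k$, with equality only for $k=0$ and $k=3$. Thus

$$K_a\le K^*:=\tfrac54N+\tfrac{201}{76}\ell,$$

with equality exactly when an exact cover exists. Otherwise $K_a\le K^*-\frac1{532}$, since all these values are multiples of $\frac1{532}$.

Let $r>1$ be the largest multiple of $\frac1{532}$ with $(r+1/r)/2\le K^*$. Set

$$\cos\theta_a=-\frac{2r}{r^2+1},\qquad \sin\theta_a=\frac{r^2-1}{r^2+1}.$$

Then $K^*-\frac1{532}<1/|c_a|\le K^*$, and the construction takes polynomial time. By Theorem 1, $\theta$ is admissible exactly when there is no exact cover. ∎

## IV. Examples

### A. Example 1: Three agents on a path

Consider the path $a,1,2$ with $\pi/2\le\theta_a\le\pi$. If $(\theta_1,\theta_2)=(-\pi/3,\pi/3)$, then $\{1\},\{2\}$ is a chain and $K_a=4$. The angles are admissible exactly when $\theta_a<\arccos(-1/4)\approx104.5^\circ$.

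If $\theta_1$ and $\theta_2$ are exchanged, the only nonempty chains are the single groups $\{1\}$ and $\{1,2\}$. Now $K_a=2$, and the threshold is $120^\circ$. The placement of the angles therefore matters.

### B. Example 2: Two agents beyond a right angle

Consider the path $a,1,b$ with $\theta_1=0$ and $\theta_a,-\theta_b\in[\pi/2,\pi)$. We have $\rho_{\{1,a\}}=\rho_{\{1,b\}}=2$, so $K_a=K_b=2$. The angles are admissible exactly when $|\theta_a|$ and $|\theta_b|$ are both below $120^\circ$. Thus two of the three agents can violate the hypothesis of [3] while consensus holds for all weights.

### C. Example 3: Five agents

The five-agent graph of [3] has edges $12,13,14,15,23,35,45$. Theorem 1 classifies its three mixed-sign cases as follows.

| Case in [3] | Angles in degrees | Test | Admissible |
|---|---|---|---|
| 4 | $(30,-108,20,-10,108)$ | $\rho_{\{1,5\}}\lvert c_2\rvert\approx1.34$ | No |
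| 5 | $(100,10,0,-10,-22.5)$ | $K_1\lvert c_1\rvert\approx0.71$ | Yes |
| 6 | $(112.5,0,0,0,0)$ | $K_1\lvert c_1\rvert\approx1.53$ | No |

The unit-weight simulations in [3] converge in Case 5 and diverge in the other two. By Corollary 2, the angles of Case 5 give consensus on every connected graph on these agents, for all positive weights.

## V. Discussions

The right-angle bound of [3] cannot be enlarged for all agents at once, since (C1) forbids two adjacent agents from reaching it. A single agent, however, can always exceed it when all other cosines are positive. Its exact allowance is $\cos\theta_a>-1/K_a$. If all other agents are aligned, this becomes $\cos\theta_a>-1/(n-1)$ on every connected graph.

Definition 1 contains two robustness requirements. Robustness to the angles excludes very little. The set of angles giving consensus for all weights is semialgebraic in the sines and cosines, by the Tarski–Seidenberg theorem. It therefore differs from its interior, the admissible set, by a set of measure zero.

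Robustness to the weights is essential for necessity. For one prescribed choice of weights, including unit weights, (C1) and (C2) are sufficient but need not be necessary.

## VI. Conclusion

For planar agents with constant misalignments on any fixed connected undirected graph, we have characterized the angles that give consensus for all positive weights and all sufficiently small angle perturbations. The characterization covers cosines of mixed signs and depends only on spanning trees. It has a closed form when required on all connected graphs, and it is coNP-hard to decide for a given graph. The proof uses the symmetry of the Laplacian and the commutativity of planar rotations, so directed graphs and three-dimensional rotations remain for future work.

## References

[1] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proceedings of the IEEE*, vol. 95, no. 1, pp. 215–233, 2007.

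[2] W. Ren, "Collective motion from consensus with Cartesian coordinate coupling," *IEEE Trans. Automatic Control*, vol. 54, no. 6, pp. 1330–1335, 2009.

[3] H.-S. Ahn, M. H. Trinh, and B.-H. Lee, "Consensus under misaligned orientations," arXiv:1709.02604, 2017.

[4] H.-S. Ahn and M. H. Trinh, "Consensus under biased alignment," *Automatica*, vol. 110, 2019.

[5] Z. Li, C. Li, and R. T. Rajan, "On the stability of consensus control under rotational ambiguities," arXiv:2409.11979, 2024.

[6] Z. Meng, B. D. O. Anderson, and S. Hirche, "Formation control with mismatched compasses," *Automatica*, vol. 69, 2016.

[7] H. García de Marina, "Maneuvering and robustness issues in undirected displacement-consensus-based formation control," arXiv:2008.03544, 2020.

[8] H. García de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[9] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, 2022.

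[10] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017, 2026.

[11] A. Sinha and D. Ghose, "Generalization of linear cyclic pursuit with application to rendezvous of multiple autonomous agents," *IEEE Trans. Automatic Control*, vol. 51, no. 11, pp. 1819–1824, 2006.

[12] F. Koerts, M. Bürger, A. van der Schaft, and C. De Persis, "Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems," arXiv:1709.02629, 2017.

[13] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*. Wiley, 1972.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.
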